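# A SQUARE-ROOT LAW FOR THE LEVEL OF TESTS AND RANDOM NORMALIZING FACTORS OVER CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A majority vote lowers the error of a test from $1/4$ to $\alpha$ at the cost of a factor $\ln(1/\alpha)$ in sample size. We prove that for a simple hypothesis in any convex class the factor $\sqrt{\ln(1/\alpha)}$ suffices, up to an additive parametric term, provided the neighbouring simple hypotheses can also be tested at a fixed level. This holds for both errors in white Gaussian noise, and for the type I error in every dominated convex model of i.i.d. observations. For arbitrary hypotheses the same law holds, with an explicit test, if the fixed-level test tolerates small perturbations of the null. This rests on a deviation inequality for bounded U-statistics of any order and on its Gaussian analogue. As an application, we bound the dependence of random normalizing factors on their level for symmetric convex compact classes and linear structures with a bounded projection, such as additivity.

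## 1. Introduction

### 1.1. Minimax approach

Consider the model
$$dX_\varepsilon(t)=f(t)\,dt+\varepsilon\,dB(t),\qquad t\in[0,1]^d,\tag{1.1}$$
where $f$ belongs to a known class $\Sigma$, and put
$$\varphi_\varepsilon(\Sigma)^2=\inf_{\hat f}\sup_{f\in\Sigma}E_f\|\hat f-f\|_2^2 .$$
On a Sobolev ball of smoothness $\beta$ this rate is $\varepsilon^{2\beta/(2\beta+d)}$, which is slow when $d$ is large. A structural hypothesis $\Sigma_0\subset\Sigma$, such as additivity, permits a faster rate. An adaptive estimator attains that rate when the structure is present, but does not tell the user that it has done so.

### 1.2. Pretesting approach

Lepski [18] proposed to test the structure first and to announce a better accuracy when the test accepts. Under $\Sigma_0$, the announcement must be made with probability at least $1-\alpha$. Hoffmann and Lepski [12] developed the method for irrelevant variables.

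Our starting point is the paper [1], which treats additivity in a Sobolev ellipsoid. When $\alpha$ is not smaller than a power of $\varepsilon$, the best accuracy that can be announced there is
$$a_\varepsilon=\Big(\varepsilon^2\sqrt{\ln(1/\alpha)}\Big)^{2\beta/(4\beta+d)} .\tag{1.2}$$
This is the fixed-level rate with the noise variance multiplied by $\sqrt{\ln(1/\alpha)}$. A majority vote would give the factor $\ln(1/\alpha)$.

The same square root has been found for multinomial tests by Huang and Meyn [13] and by Diakonikolas et al. [6, 7]. Kim [16] obtains it for Sobolev ellipsoids with two prescribed errors. These results come from tail bounds for a particular statistic. Recent work on general classes [15, 19] assumes orthosymmetry, and its rates concern a fixed level. For a general convex class the optimal statistic is unknown, so there is no tail to compute.

We show that convexity alone forces the square root. In terms of sample size, our main result reads
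$$n(r+\eta,\alpha)\ \le\ C\Big(n(r,\tfrac14)\sqrt{\ln(1/\alpha)}+\frac{\ln(1/\alpha)}{\eta^2}\Big).\tag{1.3}$$
Here $n(r,\alpha)$ is the sample size needed to test the least favourable simple hypothesis of a convex class, at level $\alpha$ and power $3/4$, against the members at distance at least $r$. The constant $C$ is universal.

Theorem 3.3 proves (1.3) in white noise, with $n=\varepsilon^{-2}$ and with both errors at most $\alpha$. Theorem 4.2 proves it for dominated convex i.i.d. models and any distance bounded by the Hellinger distance. In these models the type II error cannot always be reduced at the same price. To our knowledge, no bound of this kind was known for general convex classes.

The proofs rest on one fact. If an exchangeable law of $n$ observations has relative entropy $K$ with respect to an i.i.d. law, then blocks of length about $n/\sqrt K$ are nearly conditionally i.i.d. Several ingredients are classical:

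- deriving concentration from conditioned laws [5, 20];
- conditioning on observations to remove dependence [8, 25], as in the entropic proofs of de Finetti's theorem [2];
- Föllmer's drift [9, 17];
- the Le Cam–Birgé bounds for testing convex sets [3].

Section 2 recalls the risk with a random normalizing factor. Section 3 contains the construction and the results in white noise, and Section 4 treats i.i.d. observations. The proofs are in Section 5.

## 2. Risk with random normalizing factor

Throughout, $0<\alpha\le1/8$ and $\ell=\ln(1/\alpha)$. The letter $C$ denotes universal constants. Tests and estimators may be randomized.

**Definition 2.1.** Let $0<b\le\varphi_\varepsilon(\Sigma)$. A *procedure with value $b$* consists of an event $\mathcal A$ and an estimator $\hat f$. Its random normalizing factor is $\rho=b$ on $\mathcal A$ and $\rho=\varphi_\varepsilon(\Sigma)$ otherwise. Its *level* and *risk* are
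$$\sup_{f\in\Sigma_0}P_f(\mathcal A^c)\qquad\text{and}\qquad \sup_{f\in\Sigma}E_f\big[\rho^{-2}\|\hat f-f\|_2^2\big].$$

**Definition 2.2** (after [18]). The values $b_\varepsilon$ are *$\alpha_\varepsilon$-optimal* if, among procedures of level at most $(1+o(1))\alpha_\varepsilon$,

1. some procedures with value $b_\varepsilon$ have bounded risk as $\varepsilon\to0$;
2. all procedures with value $o(b_\varepsilon)$ have risk tending to infinity.

**Remark 2.1.** If the risk is at most $M^2$, the ball with centre $\hat f$ and radius $M\rho/\sqrt\nu$ has coverage at least $1-\nu$ on all of $\Sigma$. We allow $b=\varphi_\varepsilon(\Sigma)$, which means that no improvement is announced.

## 3. Model, construction and main results

### 3.1. Model

In an orthonormal basis, (1.1) becomes
$$y=\theta+\varepsilon\xi,\qquad\theta\in\ell_2,$$
where $\xi$ has i.i.d. standard normal coordinates. We write $P_{\theta,\varepsilon}$ for the law of $y$, and $P_{\pi,\varepsilon}$ for its mixture under a prior $\pi$.

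One can always add noise. One can also split an observation at noise $\varepsilon$ into $m$ independent observations at noise $\varepsilon\sqrt m$.

We say that $\Theta_0$ is *testable against $\Theta_1$ at noise $\varepsilon$ with errors $\alpha$* if some test $\psi$ satisfies $E_{\theta,\varepsilon}\psi\le\alpha$ on $\Theta_0$ and $E_{\theta,\varepsilon}\psi\ge1-\alpha$ on $\Theta_1$.

### 3.2. Construction

Let $\psi$ be a statistic with values in $[0,1]$, designed for a noise level $\sigma>\varepsilon$. A majority vote evaluates $\psi$ on about $\sigma^2/\varepsilon^2$ independent pieces of the data. We average it over all the ways of adding noise:
$$\bar\psi(y)=E_\zeta\,\psi\big(y+\sqrt{\sigma^2-\varepsilon^2}\,\zeta\big),\tag{3.1}$$
where $\zeta$ is an independent standard Gaussian sequence. Note that $E_{\theta,\varepsilon}\bar\psi=E_{\theta,\sigma}\psi$.

### 3.3. Results

**Theorem 3.1.** *Let $\sigma^2\ge2\varepsilon^2$, $\theta\in\ell_2$ and $p,q\ge0$. Assume that $E_{\theta+v,\sigma}\psi\le p+q\|v\|^2$ for all $v\in\ell_2$. Then for all $L>0$,*
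$$P_{\theta,\varepsilon}\Big(\bar\psi>p+4q\varepsilon^2L+2\frac{\varepsilon^2}{\sigma^2}\sqrt L\Big)\le e^{-L}.$$

In the next two theorems, $\kappa$ is a sufficiently large universal constant, and
$$\sigma=\kappa\,\varepsilon\,\ell^{1/4},\qquad \eta=\kappa\,\varepsilon\sqrt\ell .\tag{3.2}$$
The first concerns arbitrary hypotheses and assumes a tolerant test in the sense of [14].

**Theorem 3.2.** *Let $\Theta_0,\Theta_1\subset\ell_2$. Assume that the closed $\eta$-neighbourhood of $\Theta_0$ in $\ell_2$ is testable against $\Theta_1$ at noise $\sigma$ with errors $1/4$. Then $\Theta_0$ is testable against $\Theta_1$ at noise $\varepsilon$ with errors $\alpha$.*

The new test is obtained by applying (3.1) and thresholding, twice. For a simple hypothesis in a convex class, no tolerance is required.

**Theorem 3.3.** *Let $\Sigma\subset\ell_2$ be convex, $\theta_0\in\Sigma$ and $r>0$. Assume that each $\theta'\in\Sigma$ with $\|\theta'-\theta_0\|\le\eta$ is testable against $\{\theta\in\Sigma:\|\theta-\theta'\|\ge r\}$ at noise $\sigma$ with errors $1/4$. Then $\theta_0$ is testable against $\{\theta\in\Sigma:\|\theta-\theta_0\|\ge r+\eta\}$ at noise $\varepsilon$ with errors $\alpha$.*

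Here each $\theta'$ may have its own test. The final test comes from the minimax theorem and is not explicit.

**Remark 3.1.** Convexity cannot be dropped from Theorem 3.3, nor tolerance from Theorem 3.2. Take $\Sigma=\{0\}\cup\{2\sigma e_0+Re_j:j\ge1\}$ with $R\ge2\sigma$. At noise $\sigma$, a single coordinate tests any point against all the others with errors below $1/4$.

At noise $\varepsilon$, the uniform mixture over $j\le J$ tends in total variation to $P_{2\sigma e_0,\varepsilon}$ as $J\to\infty$. Testing $0$ against the other points with errors $\alpha$ therefore requires $\sigma\gtrsim\varepsilon\sqrt\ell$, however large $R$ is.

We now return to random normalizing factors.

**Condition 1.** $\Sigma_0=\Sigma\cap V$, where $V$ is a closed subspace whose orthogonal projection $\Pi$ satisfies $\Pi\Sigma\subset A\Sigma$ for some $A\ge1$.

For additivity, this holds with $A=1$ in the ellipsoid of [1]. It holds with $A=2d-1$ in every closed symmetric convex class that is invariant under translations of the torus. Indeed, $\Pi f=\sum_iE[f|t_i]-(d-1)Ef$, and each of these averages maps such a class into itself.

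**Theorem 3.4.** *Let $\Sigma$ be compact, convex and symmetric about $0$.*

*(i) Assume Condition 1. Suppose that at noise $\varepsilon\ell^{1/4}$ there is a procedure with value $b$, level at most $1/8$ and risk at most $M^2$. Then at noise $\varepsilon$ there is a procedure with value*
$$\min\{\varphi_\varepsilon(\Sigma),\ Mb+\varepsilon\sqrt\ell\},$$
*level at most $\alpha$ and risk at most $CA^2$.*

*(ii) Let $\Sigma_0$ be any subset containing $0$. Let $s\le\varepsilon/2$ satisfy $600s\le\varphi_s(\Sigma)\le\varepsilon^2\sqrt\ell/s$. Every procedure at noise $\varepsilon$ with value $b$, level at most $2\alpha$ and risk at most $M^2$ satisfies $Mb\ge\varphi_s(\Sigma)/400$.*

Part (ii) is related to the comparison of testing and estimation by Jia and Polyanskiy [15]. Their comparison concerns orthosymmetric classes at a fixed level and holds up to logarithms.

**Corollary 3.1.** *Let $\Sigma$ be compact, convex and symmetric, and assume Condition 1. Suppose that $\varphi_\varepsilon(\Sigma)\asymp\varepsilon^{2\beta/(2\beta+d)}$. Suppose also that a value of order $\varepsilon^{4\beta/(4\beta+d)}$ is attained with bounded risk at level $1/8$. Then $\min\{a_\varepsilon,\varphi_\varepsilon(\Sigma)\}$ is $\alpha_\varepsilon$-optimal for every choice of $\alpha_\varepsilon\le1/8$.*

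Thus (1.2) follows from two fixed-level rates, with no use of an ellipsoid, and $\alpha_\varepsilon$ may vanish arbitrarily fast.

## 4. Connection with the i.i.d. model

### 4.1. Notations

Let $X_1,\dots,X_n$ be i.i.d. on a standard Borel space. We write KL for relative entropy, TV for total variation, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$.

Let $\psi$ be a statistic of $k$ observations with values in $[0,1]$. The analogue of (3.1) is the U-statistic $U_n$, the average of $\psi$ over all ordered $k$-tuples of observations with distinct indices.

### 4.2. Results

**Theorem 4.1.** *Let $n\ge2k$ and $p,q\ge0$. Assume that $E_{G^k}\psi\le p+q\,\mathrm{KL}(G\|P)$ for every law $G$ with $\mathrm{KL}(G\|P)<\infty$. Then for all $L>0$,*
$$P^n\Big(U_n>p+\frac{2qL}{n}+\frac{2k\sqrt L}{n}\Big)\le e^{-L}.$$

Hoeffding's inequality [11] has a deviation of order $\sqrt{kL/n}$, which is small only for $n\gg kL$. The last term above is small for $n\gg k\sqrt L$. The refinements in [21, 22] use the variance of the first Hoeffding projection. Theorem 4.1 uses instead the mean of the kernel under nearby laws.

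**Corollary 4.1.** *Assume that $E_{G^k}\psi\le1/4$ whenever $\mathrm{KL}(G\|P)\le\eta^2$ for some $P\in\mathcal P_0$, and that $E_{P^k}\psi\ge3/4$ on $\mathcal P_1$. If $n\ge16(k\sqrt\ell+\ell/\eta^2)$, the test $\{U_n>1/2\}$ has level $\alpha$ on $\mathcal P_0$ and power at least $3/4$ on $\mathcal P_1$. If $\psi$ is tolerant in the same way around $\mathcal P_1$, both errors are at most $\alpha$.*

**Theorem 4.2.** *Let $\mathcal P$ be a convex set of laws dominated by a $\sigma$-finite measure, and let $\mathsf d\le H$ be a pseudometric on $\mathcal P$. Let $P_0\in\mathcal P$ and $r,\eta>0$. Assume that each $P'\in\mathcal P$ with $H(P',P_0)\le\eta$ can be tested against $\{P\in\mathcal P:\mathsf d(P,P')\ge r\}$ with $k$ observations and errors $1/4$. Then for*
$$n\ge C\big(k\sqrt\ell+\ell/\eta^2\big)$$
*there is a test of $P_0$ with level $\alpha$ and power at least $3/4$ on $\{P\in\mathcal P:\mathsf d(P,P_0)\ge r+\eta\}$.*

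**Remark 4.1.** For all laws on $m$ points and $\mathsf d=\mathrm{TV}$, one has $k\lesssim\sqrt m/r^2$ [26]. With $\eta=r$, the theorem gives $n\lesssim(\sqrt{m\ell}+\ell)/r^2$, which is the bound of [6] for the type I error. The factor $\sqrt\ell$ cannot be lowered. The mixture of [23] has $1+\chi^2\le\exp(Cn^2r^4/m)$, whereas level $\alpha$ and power $3/4$ require $1+\chi^2\ge9/(16\alpha)$.

**Remark 4.2.** Theorem 4.2 fails for the type II error. On $\{0,\dots,m\}\times[0,1]$, let $\mathcal P$ be the convex hull of
$$P_0=\delta_0\otimes dx,\qquad P_j=\lambda\,\delta_j\otimes dx+(1-\lambda)\,\delta_0\otimes(1+r_j(x))\,dx,$$
where $r_1,\dots,r_m$ are Rademacher functions and $\lambda\le1/8$.

Two mixtures with weights $w,w'$ on $P_1,\dots,P_m$ are within $\lambda+\|w-w'\|_2/2$ in total variation. The frequencies of the labels estimate $w$ with mean squared error at most $1/(n\lambda)$. So $k\le C/\lambda$ for $r=1/4$.

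On the other hand, $\mathrm{TV}(P_j,P_0)\ge1/2$. Under $P_j$, all labels vanish with probability $(1-\lambda)^n$. Given this event, the uniform mixture over $j$ has $\chi^2$-divergence at most $2^n/m$ from $P_0^n$. For large $m$, a test of level $1/4$ therefore needs $n\gtrsim\ell/\lambda$ to have type II error $\alpha$.

## 5. Proofs

### 5.1. Auxiliary lemmas

**Lemma 5.1.** *Let $W$ be a standard Brownian motion in $\mathbb R^N$ under $\mathbb P$, with filtration $(\mathcal F_t)_{t\le1}$. Let $d\mathbb Q=g(W_1)\,d\mathbb P$ be a probability with $g$ bounded. Put $K=\mathrm{KL}(\mathbb Q\|\mathbb P)$ and let $0<\delta\le1/2$. There are a time $t\le1/2-\delta$ and an $\mathcal F_t$-measurable vector $v$ such that, with $\Delta=(W_{t+\delta}-W_t)/\delta$,*
$$E_{\mathbb Q}\|v\|^2\le4K,\qquad E_{\mathbb Q}\,\mathrm{TV}\big(\mathrm{Law}_{\mathbb Q}(\Delta|\mathcal F_t),\ \mathcal N(v,\delta^{-1}I)\big)\le2\delta\sqrt K .$$

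*Proof.* For $t<1$, put $G(t,x)=E\,g(x+W_{1-t})$ and $v_t=\nabla\ln G(t,W_t)$. We use three standard properties of Föllmer's drift [9, 17]. Under $\mathbb Q$, the process $W_t-\int_0^tv_s\,ds$ is a Brownian motion. The process $v_t$ is a $\mathbb Q$-martingale. Finally,
$$K=\tfrac12\int_0^1e(s)\,ds,\qquad e(s)=E_{\mathbb Q}\|v_s\|^2 .$$

The function $e$ is nondecreasing, so $e(1/2)\le4K$. The interval $[0,1/2]$ contains $\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ consecutive intervals of length $\delta$. One of them, $[t,t+\delta]$, satisfies $e(t+\delta)-e(t)\le16\delta K$.

Given $\mathcal F_t$, compare the increments of $W$ on this interval with a Brownian motion of constant drift $v_t$. By Girsanov's theorem and the martingale property, the mean relative entropy is
$$\tfrac12\int_t^{t+\delta}E_{\mathbb Q}\|v_s-v_t\|^2ds=\tfrac12\int_t^{t+\delta}\big(e(s)-e(t)\big)\,ds\le8\delta^2K .$$
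Take $v=v_t$, and apply the inequalities of Pinsker and Jensen. ∎

**Lemma 5.2.** *Suppose that a test $\psi$ at noise $\sqrt2\,\varepsilon$ has level $\alpha^2$ on $\Theta_0$ and power at least $3/4$ on $\Theta_1$. Then the test $\{\bar\psi\ge\alpha\}$ has errors $\alpha$ at noise $\varepsilon$.*

*Proof.* Markov's inequality gives the level. For $\theta\in\Theta_1$, the set $B=\{\bar\psi\ge1/2\}$ has probability at least $1/2$. By the Neyman–Pearson lemma, $\bar\psi(y+h)\ge\Phi(-\|h\|/\varepsilon)$ for $y\in B$ and $h\in\ell_2$.

Let $\Phi(-z)=\alpha$. Then $\bar\psi\ge\alpha$ on $B+\{h:\|h\|\le\varepsilon z\}$. By the Gaussian isoperimetric inequality [4], this set has probability at least $\Phi(z)=1-\alpha$. ∎

The last lemma is a form of the usual net argument [3].

**Lemma 5.3.** *Let $\Theta\ni0$ be compact and convex, with $\varphi_s(\Theta)>24(u+s)$. Then $\Theta$ contains a finite set, with mutual distances larger than $u$, whose uniformly drawn element cannot be identified at noise $s$ with probability $1/2$ or more.*

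*Proof.* Let $\mathcal S$ be a maximal subset of $\Theta$ with mutual distances larger than $u$. Suppose that a ball with centre $c$ and radius $R$ contains $m>4e^{R^2/s^2}$ points of $\mathcal S$. By Cauchy–Schwarz under $P_{c,s}$, any rule identifies a uniformly drawn one with probability at most $(e^{R^2/s^2}/m)^{1/2}<1/2$, as required.

Suppose that there is no such ball. For each $\theta\in\Theta$ we then have
$$\sum_{g\in\mathcal S}e^{-2\|g-\theta\|^2/s^2}\le\int_0^\infty4e^{z/2}e^{-z}\,dz=8 .$$
Let $\tilde\theta$ be the maximum likelihood estimator over $\mathcal S$ at noise $s/12$, and choose $g_0\in\mathcal S$ with $\|g_0-\theta\|\le u$. If $D=\|g-\theta\|\ge2u$, then $D^2-\|g_0-\theta\|^2\ge3D^2/4$ and $\|g-g_0\|\le3D/2$. So $g$ beats $g_0$ with probability at most $e^{-4D^2/s^2}$.

It follows that $P(\|\tilde\theta-\theta\|\ge x)\le8e^{-2x^2/s^2}$ for $x\ge2u$, and hence $\varphi_{s/12}(\Theta)\le2(u+s)$. Since $\Theta/12\subset\Theta$, we get $\varphi_s(\Theta)=12\varphi_{s/12}(\Theta/12)\le24(u+s)$, a contradiction. ∎

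### 5.2. Proof of Theorem 3.1

First suppose that $\psi$ depends on finitely many coordinates. Write $y=\theta+\varepsilon W_1$ and $\delta=\varepsilon^2/\sigma^2$, and let $x$ be the threshold in the theorem.

Suppose that the event $\{\bar\psi>x\}$ has probability $e^{-K}$ with $K<L$. Let $\mathbb Q$ be $\mathbb P$ conditioned on this event, so that $\mathrm{KL}(\mathbb Q\|\mathbb P)=K$. Take $v$ and $\Delta$ from Lemma 5.1.

Given $W_1$, the vector $\Delta$ has law $\mathcal N(W_1,(\delta^{-1}-1)I)$ under both $\mathbb P$ and $\mathbb Q$. Therefore
$$x<E_{\mathbb Q}\bar\psi(y)=E_{\mathbb Q}\,\psi(\theta+\varepsilon\Delta)\le E_{\mathbb Q}\big[E_{\theta+\varepsilon v,\sigma}\psi\big]+2\delta\sqrt K\le p+4q\varepsilon^2K+2\delta\sqrt K\le x ,$$
a contradiction.

In general, let $\psi_N$ be the conditional expectation of $\psi$ under $P_{\theta,\sigma}$ given the first $N$ coordinates. It satisfies the same assumption. By martingale convergence, $\bar\psi_N\to\bar\psi$ almost surely under $P_{\theta,\varepsilon}$. Fatou's lemma concludes. ∎

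### 5.3. Proof of Theorem 3.2

Let $\psi$ be the given test. For $\theta\in\Theta_0$, it satisfies $E_{\theta+v,\sigma}\psi\le1/4+\|v\|^2/\eta^2$. Apply Theorem 3.1 at noise $\sqrt2\,\varepsilon$ with $L=2\ell$. The two deviation terms add up to at most $22/\kappa^2\le1/8$. So $\{\bar\psi>3/8\}$ has level $\alpha^2$.

On $\Theta_1$, the statistic $\bar\psi$ has mean at least $3/4$. By the spectral gap of the Ornstein–Uhlenbeck semigroup, its variance is at most $(2\varepsilon^2/\sigma^2)\operatorname{Var}\psi\le\kappa^{-2}$. Chebyshev's inequality gives power at least $3/4$. Now apply Lemma 5.2. ∎

### 5.4. Proof of Theorem 3.3

By translation, assume $\theta_0=0$. Put $\Theta_1=\{\theta\in\Sigma:\|\theta\|\ge r+\eta\}$ and
$$c=\tfrac1{200},\qquad L=2\ell+6,\qquad \varepsilon_1=\sqrt{800}\,\varepsilon,\qquad \delta=\frac{c}{2\sqrt{2L}},\qquad \sigma_1=\frac{\varepsilon_1}{\sqrt\delta}.$$
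For $\kappa$ large enough, $\sigma_1\le\sigma$ and $\sigma_1+5\varepsilon_1\sqrt L\le\eta$.

Let $\pi$ be a finitely supported prior on $\Theta_1$, and let $\Lambda=dP_{\pi,\varepsilon_1}/dP_{0,\varepsilon_1}$. We claim that
$$P_{\pi,\varepsilon_1}(\Lambda>e^L)\ge c.\tag{5.1}$$
Suppose not. We may work in the finite-dimensional span of the support of $\pi$.

*Step 1: a posterior mixture is close to a single Gaussian law.* Write $y=\varepsilon_1W_1$ and $d\mathbb P_\pi=\Lambda\,d\mathbb P$. Under $\mathbb P_\pi$, the process $W$ is a Brownian motion with drift $\theta/\varepsilon_1$, where $\theta\sim\pi$. Let $\mathbb Q=\mathbb P_\pi(\,\cdot\,|\Lambda\le e^L)$. Then
$$\mathrm{TV}(\mathbb Q,\mathbb P_\pi)\le c,\qquad \mathrm{KL}(\mathbb Q\|\mathbb P)\le L+\ln2\le2L .$$

Take $t,v,\Delta$ from Lemma 5.1 and put $\mu=\varepsilon_1v$. Under $\mathbb P_\pi$, the law of $\varepsilon_1\Delta$ given $\mathcal F_t$ is $P_{\pi_t,\sigma_1}$, where $\pi_t$ is the posterior. The $\mathbb Q$-mean total variation distance between the conditional laws under $\mathbb Q$ and under $\mathbb P_\pi$ is at most $2\,\mathrm{TV}(\mathbb Q,\mathbb P_\pi)$. Hence
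$$E_{\mathbb Q}\,\mathrm{TV}(P_{\pi_t,\sigma_1},P_{\mu,\sigma_1})\le3c,\qquad E_{\mathbb Q}\|\mu\|^2\le8\varepsilon_1^2L .$$
By Markov's inequality, some realization of $(\pi_t,\mu)$ satisfies both
$$\mathrm{TV}(P_{\pi_t,\sigma_1},P_{\mu,\sigma_1})\le9c\qquad\text{and}\qquad\|\mu\|\le5\varepsilon_1\sqrt L .\tag{5.2}$$

*Step 2: the centre can be moved into $\Sigma$.* Let $\theta'$ be the projection of $\mu$ on the convex hull of the support of $\pi$. By convexity, $\theta'\in\Sigma$. Every $\theta$ in the support satisfies $\langle\theta-\theta',\theta'-\mu\rangle\ge0$. So the best half-space test of $\mu$ against $\theta'$ has at least the same power at every such $\theta$. Consequently
$$\mathrm{TV}(P_{\theta',\sigma_1},P_{\mu,\sigma_1})\le\mathrm{TV}(P_{\pi_t,\sigma_1},P_{\mu,\sigma_1})\le9c .$$
This gives $\|\theta'-\mu\|\le\sigma_1$, and thus $\|\theta'\|\le\eta$. It also gives $\mathrm{TV}(P_{\pi_t,\sigma_1},P_{\theta',\sigma_1})\le18c<1/2$.

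However, the support of $\pi_t$ is at distance at least $r$ from $\theta'$. The assumed test of $\theta'$ shows that this total variation distance is at least $1/2$. The contradiction proves (5.1).

*Step 3: conclusion.* The test $\{\Lambda>e^L\}$ has level $e^{-L}$. The tests of this level form a convex weak-* compact subset of $L_\infty(P_{0,\varepsilon_1})$, and the power at each $\theta$ is linear and continuous on it. By (5.1) and the minimax theorem, one of them has power at least $c$ on all of $\Theta_1$.

Split an observation at noise $\sqrt2\,\varepsilon$ into $400$ observations at noise $\varepsilon_1$, and reject if this test rejects on any of them. The level is at most $400e^{-L}\le\alpha^2$, and the power is at least $1-e^{-2}>3/4$. Lemma 5.2 concludes. ∎

### 5.5. Proof of Theorem 3.4 and Corollary 3.1

**5.5.1. Upper bound.** If the minimum in (i) equals $\varphi_\varepsilon(\Sigma)$, take the sure event and a nearly minimax estimator. Otherwise let $(\mathcal A,\hat\theta)$ be the given procedure at noise $s=\varepsilon\ell^{1/4}$, and put $u=4Mb$. For every $\theta\in\Sigma$,
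$$P_{\theta,s}\big(\mathcal A,\ \|\hat\theta-\theta\|>u\big)\le1/16 .\tag{5.3}$$
On $\Sigma_0$, the estimator is thus within $u$ of $\theta$ with probability at least $13/16$. Lemma 5.3, applied with $2u$, gives
$$\varphi_\varepsilon(\Sigma_0)\le\varphi_s(\Sigma_0)\le24(2u+s).\tag{5.4}$$

Consider the test that accepts when $\mathcal A$ holds and $\|\hat\theta\|\le u$. By (5.3), it separates $0$ from $\{\theta\in\Sigma:\|\theta\|\ge3u\}$ with errors $1/4$.

For $\theta,\theta'\in\Sigma$ and $T\ge1$, we have $(\theta-\theta')/(2T)\in\Sigma$. By rescaling, every $\theta'\in\Sigma$ is therefore testable at noise $Ts$ with separation $6Tu$. Apply Theorem 3.3 with $\alpha^j$ in place of $\alpha$, and $T=\kappa j^{1/4}$. We obtain tests $\psi_j$ at noise $\varepsilon$, with errors $\alpha^j$, of $0$ against
$$\{\theta\in\Sigma:\|\theta\|\ge\sqrt j\,r\},\qquad r=\kappa(6u+\varepsilon\sqrt\ell).$$

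Write $\theta^\perp=\theta-\Pi\theta$. By Condition 1, $\theta^\perp/(1+A)\in\Sigma$ and $\Pi\theta/A\in\Sigma_0$. An observation of each at noise $\varepsilon$ can be simulated from $y$.

Let $\mathcal A^*$ be the event that all the tests $\psi_j$, $j\ge2$, accept on the first observation. Its level is at most $\sum_{j\ge2}\alpha^j\le\alpha$. If $j\le\|\theta^\perp\|^2/((1+A)r)^2<j+1$ with $j\ge2$, then $P_\theta(\mathcal A^*)\le\alpha^j$. So in all cases
$$\|\theta^\perp\|^2P_\theta(\mathcal A^*)\le2(1+A)^2r^2 .$$

By (5.4), the second observation yields a $V$-valued estimator $\hat\theta^0$ with $E\|\hat\theta^0-\Pi\theta\|^2\le CA^2r^2$. Use $\hat\theta^0$ on $\mathcal A^*$, and a nearly minimax estimator over $\Sigma$ otherwise. Since $r\le C(Mb+\varepsilon\sqrt\ell)$, the risk is at most $CA^2$. ∎

**5.5.2. Lower bound.** Put $r=\varphi_s(\Sigma)/100\ge6s$, and apply Lemma 5.3 with $u=2r$. Draw $\theta$ uniformly from the resulting set and observe it at noise $s$, in the span of that set. Then draw $\theta'$ from the posterior. By the lemma, $P(\theta\ne\theta')>1/2$.

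We have $\theta+s\xi=\theta'+s\xi'$, where $\xi$ and $\xi'$ are both standard Gaussian. The vector
$$Z=(\theta-\theta')/2=s(\xi'-\xi)/2$$
is symmetric and lies in $\Sigma$. By Cauchy–Schwarz, $E\cosh\langle Z,a\rangle\le e^{s^2\|a\|^2/2}$ for every $a$.

When $Z\neq0$ we have $\|Z\|>r$. Let $\pi$ be the law of $rZ/\|Z\|$ given $Z\ne0$. This is a symmetric prior on $\Sigma$. Since $\cosh x-1$ increases with $|x|$,
$$\int e^{\langle\theta,a\rangle}\,d\pi(\theta)\le2e^{s^2\|a\|^2/2}-1 .\tag{5.5}$$

As $sr\le\varepsilon^2\sqrt\ell/100$, (5.5) gives $1+\chi^2(P_{\pi,\varepsilon}\|P_{0,\varepsilon})\le2\alpha^{-1/200}-1$. For a procedure $(\mathcal A,\hat\theta)$ of level $2\alpha$, Cauchy–Schwarz then yields
$$P_{\pi,\varepsilon}(\mathcal A^c)\le\big(2\alpha(2\alpha^{-1/200}-1)\big)^{1/2}\le0.51 .$$

If $\|\theta\|=r$ and $\|\theta-a\|\le r/2$, then $\langle\theta,a/\|a\|\rangle\ge\sqrt3\,r/2$. So by (5.5), every ball of radius $r/2$ has $\pi$-mass at most $2e^{-3r^2/(8s^2)}$. Changing measure from $P_{\theta,\varepsilon}$ to $P_{0,\varepsilon}$ and using $s\le\varepsilon/2$, we get
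$$\int P_{\theta,\varepsilon}\big(\|\hat\theta-\theta\|\le r/2\big)\,d\pi\le\Big(2e^{r^2/\varepsilon^2-3r^2/(8s^2)}\Big)^{1/2}\le\Big(2e^{-r^2/(8s^2)}\Big)^{1/2}\le0.15 .$$
With probability at least $1/4$, therefore, $\mathcal A$ holds and the error exceeds $r/2$. Hence $M^2\ge r^2/(16b^2)$. ∎

**5.5.3. Proof of the corollary.** If $a_\varepsilon\ge\varphi_\varepsilon(\Sigma)$, attainability is trivial. Otherwise the identity $\varepsilon^2\sqrt\ell=a_\varepsilon^{(4\beta+d)/(2\beta)}$ gives $\varepsilon\ell^{1/4}\to0$ and $\varepsilon\sqrt\ell\lesssim a_\varepsilon$. Part (i) provides a procedure with value $O(a_\varepsilon)$. Replacing this value by $a_\varepsilon$ keeps the risk bounded.

For optimality, define $s$ by $s^{2\beta/(2\beta+d)}=c_1\min\{a_\varepsilon,\varphi_\varepsilon(\Sigma)\}$, where $c_1$ is a small constant. For small $\varepsilon$, this $s$ satisfies the assumptions of (ii). Hence $Mb\gtrsim\min\{a_\varepsilon,\varphi_\varepsilon(\Sigma)\}$. ∎

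### 5.6. Proof of Theorem 4.1 and Corollary 4.1

**Lemma 5.4.** *Let $n\ge2k$, and let $Q$ be an exchangeable law of $(X_1,\dots,X_n)$ with $K=\mathrm{KL}(Q\|P^n)<\infty$. Given $X_1,\dots,X_t$, let $G_t$ be the conditional law of $X_{t+1}$ and $B_t$ that of $(X_{t+1},\dots,X_{t+k})$. For some $t\le n/2-k$,*
$$E_Q\,\mathrm{KL}(G_t\|P)\le\frac{2K}n,\qquad E_Q\,\mathrm{TV}(B_t,G_t^k)\le\frac{2k\sqrt K}{n}.$$

*Proof.* Put $D_t=E_Q\mathrm{KL}(G_t\|P)$. By the chain rule, $\sum_{t<n}D_t=K$. By exchangeability, every one-dimensional marginal of $B_t$ equals $G_t$. Thus
$$E_Q\mathrm{KL}(B_t\|G_t^k)=E_Q\mathrm{KL}(B_t\|P^k)-kD_t=\sum_{j=0}^{k-1}(D_{t+j}-D_t).\tag{5.6}$$
The same identity for blocks of length two shows that $D_t$ is nondecreasing. Hence $D_{\lfloor n/2\rfloor}\le2K/n$.

The interval $[0,n/2]$ contains $\lfloor n/(2k)\rfloor\ge n/(4k)$ consecutive blocks of length $k$. One of them satisfies $D_{t+k}-D_t\le8kK/n^2$, and then (5.6) is at most $8k^2K/n^2$. The inequalities of Pinsker and Jensen conclude. ∎

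To prove the theorem, let $x$ be its threshold and suppose that $P^n(U_n>x)=e^{-K}$ with $K<L$. The law $Q=P^n(\,\cdot\,|U_n>x)$ is exchangeable and has relative entropy $K$. By Lemma 5.4,
$$x<E_QU_n=E_Q\,\psi(X_{t+1},\dots,X_{t+k})\le p+\frac{2qK}n+\frac{2k\sqrt K}n\le x,$$
a contradiction.

For the corollary, take $p=1/4$, $q=\eta^{-2}$ and $L=\ell$. Each deviation term is at most $1/8$, which gives the level. Hoeffding's bound $\operatorname{Var}U_n\le k/(4n)\le1/64$ [10] and Chebyshev's inequality give the power. For the last assertion, apply the theorem to $1-\psi$. ∎

### 5.7. Proof of Theorem 4.2

We may increase $k$ so that $k\ge\eta^{-2}$, since this changes only $C$. Put $c=1/200$ and $L=\ell+6$. Let $n_1$ be the least integer such that
$$2k\sqrt{2L}/n_1\le c\qquad\text{and}\qquad 12L/n_1\le\eta^2/4 .$$
For a prior $\pi$, write $P_\pi^{(j)}=\int P^j\,d\pi(P)$.

Let $\pi$ be finitely supported on the alternative. Let $E$ be the set on which the density of $P_\pi^{(n_1)}$ exceeds $e^L$ times that of $P_0^{n_1}$. Then $P_0^{n_1}(E)\le e^{-L}$. We claim that $P_\pi^{(n_1)}(E)\ge c$.

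Suppose not. The law $Q=P_\pi^{(n_1)}(\,\cdot\,|E^c)$ is exchangeable. It is within $c$ of $P_\pi^{(n_1)}$ in total variation, and $\mathrm{KL}(Q\|P_0^{n_1})\le2L$. Argue as in Step 1 of Section 5.4, with Lemma 5.4 in place of Lemma 5.1. This gives a posterior $\pi'$ and a law $G$ such that
$$\mathrm{TV}(P_{\pi'}^{(k)},G^k)\le9c,\qquad H^2(G,P_0)\le12L/n_1\le\eta^2/4 .$$

Let $\mathsf A=1-H^2/2$ be the Hellinger affinity. Choose $P'$ to maximize $\mathsf A(\cdot,G)$ on the convex hull of the support of $\pi$. By convexity, $P'\in\mathcal P$.

Under $P_{\pi'}^{(k)}$, the law of each observation given the preceding ones belongs to this hull. Integrating one coordinate at a time, starting from the last, we obtain
$$1-9c\le\mathsf A(P_{\pi'}^{(k)},G^k)\le\mathsf A(P',G)^k .$$

This has two consequences. First, $H^2(P',G)\le1/(4k)\le\eta^2/4$, so $H(P',P_0)\le\eta$. The support of $\pi'$ is then at $\mathsf d$-distance at least $r$ from $P'$. Second, since $\mathrm{TV}\le\sqrt{1-\mathsf A^2}$,
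$$\mathrm{TV}\big(P_{\pi'}^{(k)},P'^{\,k}\big)\le9c+\sqrt{18c}<1/2 .$$
Together these contradict the assumed test of $P'$, and the claim follows.

The model is dominated, so the minimax theorem [24] gives a test of level $e^{-L}$ with power at least $c$ on the whole alternative. Run it on $400$ independent samples of size $n_1$, and reject if any run rejects. The level is at most $400e^{-L}\le\alpha$, and the power exceeds $3/4$. Finally, $400n_1\le C(k\sqrt\ell+\ell/\eta^2)$. ∎

## References

[1] *Risk with random normalizing factors in the white Gaussian noise additive model.* Preprint.

[2] M. Berta, L. Gavalakis, I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. *ISIT*, 2024.

[3] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.

[4] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.

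[5] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12, 1984.

[6] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

[7] I. Diakonikolas, T. Gouleakis, D. Kane, J. Peebles, E. Price. Optimal testing of discrete distributions with high probability. *STOC*, 2021.

[8] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.

[9] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[10] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

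[12] M. Hoffmann, O. Lepski. Random rates in anisotropic regression. *Ann. Statist.* 30, 2002.

[13] D. Huang, S. Meyn. Generalized error exponents for small sample universal hypothesis testing. *IEEE Trans. Inform. Theory* 59, 2013.

[14] L. Kania, T. Manole, L. Wasserman, S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.

[15] Z. Jia, Y. Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

[16] I. Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593.

[17] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[18] O. Lepski. How to improve the accuracy of estimation. *Math. Methods Statist.* 8, 1999.

[19] Y. Li, M. Neykov. Robust signal detection with quadratically convex orthosymmetric constraints. arXiv:2308.13036.

[20] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.

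[21] A. Maurer. A Bernstein-type inequality for functions of bounded interaction. *Bernoulli* 25, 2019.

[22] S. Minsker. U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. *Math. Stat. Learn.* 7, 2024.

[23] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 2008.

[24] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

[25] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[26] G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46, 2017.
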